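# Auxiliary Variables and the Iteration Complexity of Rank-2 Successive Convex Relaxation Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kojima and Takeda bounded by $O(\epsilon^{-4}\ln(1/\epsilon))$ the number of iterations in which the rank-2 successive convex relaxation methods approximate, with accuracy $\epsilon$, the convex hull of a compact set defined by quadratic inequalities. We ask how many iterations can be saved by auxiliary variables that encode the $n$ nonlinear variables and are chosen independently of the constraints and of $\epsilon$. For problems of bounded nonconvexity, the single variable $t=\|x\|^2$ reduces the count to $O(1/\epsilon)$. The worst case is $\Omega(\epsilon^{-2})$ without auxiliary variables, and $\Omega(1/\epsilon)$ with any number of Lipschitz or semialgebraic ones. If $d$ auxiliary variables are arbitrary and the others are Lipschitz functions of these and of $x$, the best exponent of $1/\epsilon$ is exactly $\min\{1,n/d\}$. With $m\ge n+3$ auxiliary variables in total, it lies between $n/m$ and $2n/(n+m-2)$. The lower bounds use one test problem, with infinitely many constraints and one linear variable. They apply to formulations that use the given constraints only through aggregation. All bounds count iterations of the conceptual methods, not running time.

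**Keywords:** Complexity, Nonconvex Quadratic Program, Convex Relaxation, Lift-and-Project Procedure, Extended Formulation.

## 1 Introduction.

Kojima and Tunçel [10, 11] extended the lift-and-project procedure of Lovász and Schrijver [13] to nonconvex sets

$$F=\{(x,w)\in C_0:\ p(x,w)\le 0\ \ (\forall p\in\mathcal P_F)\}.$$

We separate the nonlinear variables $x\in R^n$ from the linear variables $w\in R^{n'}$, where $n'\ge0$, and assume throughout that

$$\left.\begin{array}{l}C_0\subset[0,1]^n\times R^{n'}\text{ is nonempty, compact and convex,}\\ \text{each }p\in\mathcal P_F\text{ is }x^TQx\text{ plus an affine function of }(x,w),\text{ with }Q+I\succeq O.\end{array}\right\}\tag{1}$$

The set $\mathcal P_F$ may be infinite. Every problem whose matrices $Q$ have a common lower eigenvalue bound takes this form after scaling.

The methods generate a decreasing sequence of compact convex sets that contain $F$. Let $F(\epsilon)$ be the set obtained by replacing $p\le0$ with $p\le\epsilon$. Kojima and Takeda [9] called a compact convex set $C$ an *$\epsilon$-convex-relaxation* of $F$ if $F\subset C\subset\text{c.hull}(F(\epsilon))$. Among the methods they analyzed are the Rank-2-SILP and Rank-2-SDP Models. These multiply the bounds on the variables by the linear inequalities valid for the current iterate, and then apply a semi-infinite LP or a semidefinite relaxation. For both models they gave the bound $O(\epsilon^{-4}\ln(1/\epsilon))$, with a constant depending on the data. Tunçel and Xu [16] obtained bounds of the same order for discretized methods.

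The introduction of [9], following [8], also rewrites a general problem as a convex set cut by the single concave inequality $t-\|x\|^2\le0$, where $t$ is a new variable. There this serves only to show that the methods apply widely. However, the methods retain $t$ from one iteration to the next, whereas they project out their own lifted variables. This suggests the question of this paper: *how much faster do the Rank-2 Models become when auxiliary variables are added?*

Related effects are known. Cuts become stronger in extended formulations of integer programs [3], in particular in binarizations that are independent of the constraints [5]. Quadratic programs can be approximated using a number of binary variables that grows with the accuracy [2]. Burer [4] strengthened a single relaxation of ball-constrained problems by one extra variable. Heijmans-Kuryatnikova, Vera and Zuluaga [7] used extra variables to prove degree bounds $O(\epsilon^{-2L})$ for LP hierarchies, where $\epsilon$ is the objective error and $L\ge1$ is a Łojasiewicz exponent. We know of no earlier result relating a fixed number of auxiliary variables to the iteration exponent.

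A *lift* is a compact set $S\subset[0,1]^n\times R^m$ whose projection on the first factor is all of $[0,1]^n$. Its last $m$ coordinates are the auxiliary variables. We say that $S$ has *at most $d$ rough variables* if, for some subvector $y$ of at most $d$ auxiliary variables and some constant $L$,

$$\|z-z'\|\le L\,(\|x-x'\|+\|y-y'\|)\qquad(\forall z,z'\in S).\tag{2}$$

Variables such as $x_ix_j$, $e^{x_i}$ or $y_j^3$ therefore add no roughness. Section 2.3 specifies the formulations that may be built on a lift. We use three models.

- One-Variable Model: we add $t=\|x\|^2$ (Section 3).
- Moment Model: we add $t$, $d$ variables that store the binary digits of $x$, and finitely many powers of these (Section 4).
- Short Model: we add $t$, the same $d$ variables, and their sum of squares (Section 4).

The table gives our main results. The upper bounds hold for a suitable lift and every problem satisfying (1). The lower bounds hold for every lift of the given type, on the test problem of Section 5. Both columns apply to both Rank-2 Models.

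| Auxiliary variables | Sufficient | Necessary |
|---|---|---|
| none | see [9] | $c\,\epsilon^{-2}$ |
| any number, none rough or $S$ semialgebraic | $580\,n^2/\epsilon$ | $c\,\epsilon^{-1}$ |
| any number, $d\le n$ rough | $580\,n^2/\epsilon$ | $c\,\epsilon^{-1}$ (∗) |
| any number, $d>n$ rough | $\epsilon^{-n/d-o(1)}$ | $c\,\epsilon^{-n/d}$ (∗) |
| $m\ge n+3$ in total | $\epsilon^{-2n/(n+m-2)-o(1)}$ | $c\,\epsilon^{-n/m}$ (∗) |

Here $c>0$ depends on the lift. The bounds marked (∗) hold along a sequence $\epsilon\to0$, and the other lower bounds hold for all small $\epsilon$. Thus one smooth variable gives a polynomial gain, and further smooth variables do not improve the exponent. Rough variables make the exponent as small as we like, but never give linear convergence in the worst case.

Several tools are borrowed. The use of a variance as a measure of progress is familiar from correlation rounding [1]. Storing the digits of a number in several coordinates goes back, in communication theory, to Shannon [14], and fractal codes of this kind that work at all noise levels appear in [15]. Our lower bounds are modeled on Le Cam's two-point method [12].

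## 2 Preliminaries.

### 2.1 Notation and Symbols.

We write $\text{c.hull}(G)$ for the convex hull of $G$, $Q\bullet Y$ for the trace of $QY$, and $e_j$ for a unit coordinate vector. A point of the lifted space is $v=(z,w)$, where $z\in R^{n+m}$ has first block $x$, and $\pi(v)=(x,w)$. Functions of $z$ are also regarded as functions of $v$.

Bold letters denote random vectors, which always take finitely many values. $E[\,\cdot\,;B]$ is the expectation restricted to the event $B$.

### 2.2 The Rank-2 Models.

Let $H_0$ be a compact convex set and $\mathcal R$ a set of quadratic functions. The *box functions* of $H_0$ are $v_j-\min_{H_0}v_j$ and $\max_{H_0}v_j-v_j$. Their sum is the width $W_j$.

**Algorithm 2.1.** For $k=0,1,\ldots$, let $H_{k+1}$ be the set of $v\in H_0$ for which some symmetric matrix $Y$ satisfies

$$q(v)+Q\bullet Y\le0\quad\text{for every }q\in\mathcal R,\text{ where }v^TQv\text{ is the quadratic part of }q,\tag{3}$$

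$$b(v)\ell(v)+\nabla b^TY\nabla\ell\ge0\quad\text{for every box function }b\text{ and every affine }\ell\text{ nonnegative on }H_k.\tag{4}$$

This is the Rank-2-SILP Model. The Rank-2-SDP Model also requires $Y\succeq O$. If $H_k=\emptyset$, we put $H_{k+1}=\emptyset$.

These are the models of [9, Section 4], with the matrix variable written as $X=vv^T+Y$. The sets $H_k$ are compact, convex and decreasing. They contain every $v\in H_0$ with $q(v)\le0$ for all $q\in\mathcal R$. The SDP iterates lie in the SILP iterates, so we prove upper bounds for the SILP Model and lower bounds for the SDP Model.

The next lemma is a form of the column decomposition of [13].

**Lemma 2.2.** *Let $v\in H_{k+1}$, with associated matrix $Y$. If $\sum_j|g_j|W_j\le1$, then $v\pm Yg\in H_k$.*

*Proof:* Let $\ell$ be affine and nonnegative on $H_k$. Then $\ell(v)\ge0$, and (4) for the two box functions of $v_j$ gives $|(Y\nabla\ell)_j|\le W_j\ell(v)$. Hence $|g^TY\nabla\ell|\le\ell(v)$, that is, $\ell(v\pm Yg)\ge0$. Since $H_k$ is closed and convex, the assertion follows. ∎

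### 2.3 Formulations Based on a Lift.

Let $S$ be a lift and $T=\{(z,w):z\in S,\ (x,w)\in C_0\}$. We call $(H_0,\mathcal R)$ an *$S$-formulation* if the following conditions hold.

- **(F1)** $\{v\in H_0:q(v)\le0\ (\forall q\in\mathcal R)\}=\{v\in T:\pi(v)\in F\}$.
- **(F2)** If $\mathbf v\in T$ and $E\,p(\pi(\mathbf v))\le0$ for all $p\in\mathcal P_F$, then $E\mathbf v\in H_0$ and $E\,q(\mathbf v)\le0$ for all $q\in\mathcal R$.

Condition (F2) says that the given constraints are used only through aggregation. It allows $H_0$ to be defined by any convex inequalities, and $\mathcal R$ to consist of any quadratic functions, that are dominated on $T$ by nonnegative combinations of members of $\mathcal P_F$. Without some such condition, $H_0$ could already be the convex hull of the feasible set. The pair $(C_0,\mathcal P_F)$ is an $S$-formulation for $S=[0,1]^n$.

For a given formulation, $k(\epsilon)$ denotes the least $k$ such that $\pi(H_k)$ is an $\epsilon$-convex-relaxation of $F$.

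Our upper bounds use lifts with a coordinate $t$ that equals $\|x\|^2$ on $S$. For $a\in[0,1]^n$, define

$$V(z)=t-\|x\|^2,\qquad \phi_a(z)=t-2a^Tx+\|a\|^2=V(z)+\|x-a\|^2.$$

The function $V$ is concave and $\phi_a$ is affine. If $z=E\mathbf z$ with $\mathbf z\in S$, then $V(z)=E\|\mathbf x-x\|^2$ and $\phi_a(z)=E\|\mathbf x-a\|^2$. Hence $0\le V\le\phi_a\le n$ on $\text{c.hull}(S)$.

A *standard formulation* consists of

$$H_0=\{(z,w):\ z\in\text{c.hull}(S),\ (x,w)\in C_0,\ p(x,w)\le V(z)\ (\forall p\in\mathcal P_F)\}\tag{5}$$

and a set $\mathcal R$ of quadratic functions of $z$ such that $S=\{z\in\text{c.hull}(S):q(z)\le0\ (\forall q\in\mathcal R)\}$.

By (1), each $p-V$ is convex, and it equals $p$ on $T$. So $H_0$ is compact and convex, (F1) holds, and (F2) follows from Jensen's inequality. Moreover,

$$H_k\subset\text{c.hull}\{v\in H_0:V(v)\le\epsilon\}\quad\Longrightarrow\quad k(\epsilon)\le k.\tag{6}$$

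## 3 The One-Variable Model.

In this section we use the standard formulation with

$$S=\{(x,\|x\|^2):x\in[0,1]^n\},\qquad\mathcal R=\{t-\|x\|^2\}.$$

Here $\text{c.hull}(S)$ is given by $x\in[0,1]^n$ and $\|x\|^2\le t\le\sum_jx_j$. Apart from the upper bound on $t$, this is a reformulation of the type described in [8, 9].

**Lemma 3.1.** *Let $\sigma>0$ and $K=\lceil288\,n^2/\sigma\rceil$. If $v\in H_{k+2K}$ and $V(v)\le\sigma$, then*

$$v\in\text{c.hull}\{v'\in H_k:V(v')\le\sigma/2\}.$$

*Proof:* Put $\theta=1/288$.

(i) Let $u\in H_{i+1}$, with associated matrix $Y$. By (3), $Y_{jj}\ge V(u)/n$ for some $j\le n$. Since $W_j\le1$, both points $u\pm Ye_j$ lie in $H_i$. The mean of $V$ at these points is at most $V(u)-Y_{jj}^2\le V(u)-V(u)^2/n^2$.

Fix one such pair for each $u$ and $i$. Starting from $\mathbf v_0=v$, move to either point of the pair with probability $1/2$. This gives a martingale with $\mathbf v_i\in H_{k+2K-i}$.

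The numbers $\alpha_i=EV(\mathbf v_i)$ satisfy $0\le\alpha_{i+1}\le\alpha_i-\alpha_i^2/n^2$. Hence $1/\alpha_{i+1}\ge1/\alpha_i+1/n^2$ as long as $\alpha_{i+1}>0$, and $\alpha_K\le n^2/K\le\theta\sigma$. This bound does not depend on the starting point, so

$$EV(\mathbf v_K)\le\theta\sigma,\qquad E[V(\mathbf v_{2K})\mid\mathbf v_K]\le\theta\sigma.$$

(ii) Let $B$ be the event $V(\mathbf v_{2K})>\sigma/4$. Then $P(B\mid\mathbf v_K)\le4\theta$. With $x$ the first block of $v$, the martingale property gives

$$E\|\mathbf x_i-x\|^2\le E\phi_x(\mathbf v_i)=V(v)\le\sigma,\qquad E\phi_{\mathbf x_K}(\mathbf v_{2K})=EV(\mathbf v_K)\le\theta\sigma.$$

On $H_0$ we have $\phi_a\le2\phi_{a'}+2\|a-a'\|^2$. Therefore

$$E[\phi_x(\mathbf v_{2K});B]\le2\theta\sigma+2E\big[\|\mathbf x_K-x\|^2P(B\mid\mathbf v_K)\big]\le10\,\theta\sigma.\tag{7}$$

(iii) If $P(B)=0$, we are done. Otherwise let $\bar v=E[\mathbf v_{2K}\mid B]\in H_k$. Let $G$ be the event that $B$ fails and $\|\mathbf x_{2K}-x\|^2\le2\sigma$. By Markov's inequality $P(G\cup B)\ge1/2$, so $\eta=P(B)/P(G\cup B)\le2P(B)<1$.

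On $G$, put $\mathbf v'=(1-\eta)\mathbf v_{2K}+\eta\bar v\in H_k$. Then

$$\begin{aligned}V(\mathbf v')\le\phi_{\mathbf x_{2K}}(\mathbf v')&\le\sigma/4+\eta\,(2\phi_x(\bar v)+4\sigma)\\&\le\sigma/4+40\,\theta\sigma+32\,\theta\sigma\quad\text{(by (7) and }P(B)\le4\theta)\\&=\sigma/2.\end{aligned}$$

Finally, $v=E[\mathbf v_{2K};(G\cup B)^c]+P(G\cup B)\,E[\mathbf v'\mid G]$ is a convex combination of the required kind. ∎

**Theorem 3.2.** *Assume (1), and let $0<\epsilon\le1$. In the One-Variable Model, $k(\epsilon)\le580\,n^2/\epsilon$.*

Unlike the bounds of [9], this bound involves neither a Lipschitz constant of $\mathcal P_F$ nor the diameter of $F$. It also holds when $F$ is empty.

*Proof of Theorem 3.2:* Let $I\ge0$ be the least integer with $2^I\epsilon\ge n$. Then $V\le2^I\epsilon$ on $H_0$. Apply Lemma 3.1 successively with $\sigma=2^I\epsilon,\ldots,4\epsilon,2\epsilon$. Since $\sigma\le2n$, each application uses at most $580\,n^2/\sigma$ iterations. The total is at most $580\,n^2/\epsilon$, and (6) applies. ∎

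## 4 The Digit Models.

Throughout this section, $d>n$ is an integer and $1<\gamma<d/n$. The lifts and formulations depend on $d$, but not on $\gamma$ or $\epsilon$.

### 4.1 Digit Codes and Two Lifts.

**Lemma 4.1.** *There is a compact set $D\subset[0,1]^n\times[0,1]^d$ that projects onto $[0,1]^n$ and has the following property. For every $\gamma\in(1,d/n)$ there is a constant $A$ such that*

$$\|x-x'\|^2\le A\|y-y'\|^{2\gamma}\qquad(\forall(x,y),(x',y')\in D).\tag{8}$$

*Proof:* Consider an array of bits $\omega_{ij}$, where $i\ge1$ and $1\le j\le d$. Read it row by row, and deal the bits cyclically to the binary expansions of $x_1,\ldots,x_n$. With $L_i=2^{-i}/(i+1)$, put

$$y_j=\sum_{i\ge1}\omega_{ij}(L_{i-1}-L_i)\in[0,1].$$

The set $D$ of all resulting pairs is compact and projects onto $[0,1]^n$.

Suppose that two arrays first differ in row $i$, and let $\rho=2^{1-i}$. Then each $x_j$ shares $\lfloor(i-1)d/n\rfloor$ leading bits with $x_j'$. Hence

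$$\|x-x'\|\le2\sqrt n\,\rho^{d/n},\qquad\|y-y'\|\ge L_{i-1}-2L_i=\frac{\rho}{i(i+1)}.$$

Since $\rho^{d/n-\gamma}(i(i+1))^\gamma$ is bounded in $i$, (8) follows. ∎

The *Moment Model* uses $r=\lceil d/n\rceil$ and the variables

$$x,\quad t=\|x\|^2,\quad \mu_{ji}=y_j^{\,i}\quad(j\le d,\ 1\le i\le2r),\qquad(x,y)\in D.$$

Its set $\mathcal R$ consists of the functions $\pm(\mu_{j,i+1}-\mu_{j1}\mu_{ji})$ for $j\le d$ and $1\le i<2r$.

The *Short Model* uses the variables

$$x,\quad t=\|x\|^2,\quad y,\quad s=\|y\|^2,\qquad(x,y)\in D.$$

Its set $\mathcal R$ consists of all quadratic functions of $z$ that are nonpositive on $S$.

Both lifts have at most $d$ rough variables, and the second has $m=d+2$. In both models we take $H_0$ from (5). If $z=E\mathbf z$ with $\mathbf z\in S$ satisfies the inequalities of $\mathcal R$, then $\mathbf y$ has variance zero. By (8), $\mathbf z$ is then constant and $z\in S$. So both formulations are standard.

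### 4.2 Complexity Analysis.

Let $0<\epsilon\le1/2$. The first lemma reduces the analysis to finding a potential that decreases geometrically.

**Lemma 4.2.** *Consider a standard formulation, a function $\Psi:H_0\to[0,\Psi_{\max}]$, and numbers $\Psi_{\min}>0$ and $\beta\in(0,1)$. Suppose that $\Psi(v)\ge\Psi_{\min}$ whenever $V(v)>\epsilon/2$. Suppose also that, for every $i$, each $v\in H_{i+1}$ with $V(v)>\epsilon/2$ is the midpoint of two points of $H_i$ at which the mean of $\Psi$ is at most $(1-\beta)\Psi(v)$. Then $k(\epsilon)\le k$ for every integer $k\ge0$ with*

$$k\ge\frac1\beta\ln\frac{2n\Psi_{\max}}{\epsilon\,\Psi_{\min}}.$$

*Proof:* Start from $v\in H_k$. In each of $k$ rounds, split every point with $V>\epsilon/2$ and keep the others. This writes $v$ as a convex combination of points of $H_0$.

Let $\eta$ be the total weight of the final points with $V>\epsilon/2$. Then $\eta\Psi_{\min}\le(1-\beta)^k\Psi_{\max}$, so $\eta\le\epsilon/(2n)$. If $\eta>0$, let $\bar v$ be the barycenter of these points. Then $v$ is a convex combination of the points $(1-\eta)v'+\eta\bar v$, where $v'$ ranges over the other final points, and

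$$V((1-\eta)v'+\eta\bar v)\le(1-\eta)V(v')+\eta\,\phi_{x'}(\bar v)\le\epsilon/2+\eta n\le\epsilon.$$

Now apply (6). ∎

**Lemma 4.3.** *The Moment Model satisfies the hypotheses of Lemma 4.2 with $\Psi_{\max}=d$, $\Psi_{\min}=c_1\epsilon^{r/\gamma}$ and $\beta=c_2\epsilon^{1/\gamma}$, where $c_1,c_2>0$ depend only on $n,d,\gamma$.*

*Proof:* For $z=E\mathbf z$ with $\mathbf z\in S$, the quantity $\ell_{j,\alpha}(z)=E(\mathbf y_j-\alpha)^{2r}$ is an affine function of $z$. Define the concave functions

$$\Psi_j=\min_{\alpha\in R}\ell_{j,\alpha}\in[0,1],\qquad\Psi=\sum_{j=1}^d\Psi_j.$$

(i) Let $\mathbf z'$ be an independent copy of $\mathbf z$. By (8) and $\gamma<r$,

$$V(z)=\tfrac12E\|\mathbf x-\mathbf x'\|^2\le\tfrac A2\big(E\|\mathbf y-\mathbf y'\|^{2r}\big)^{\gamma/r}\le\tfrac A2\big(d^{r-1}4^r\Psi(z)\big)^{\gamma/r}.\tag{9}$$

This gives $\Psi_{\min}$, and we may take $c_1\le1$.

(ii) Let $v\in H_{k+1}$, with associated matrix $Y$. Choose $j$ with $\Psi_j(v)\ge\Psi(v)/d$, and let $\xi$ be the column of $Y$ belonging to $\mu_{j1}$. By Lemma 2.2, $v\pm\xi\in H_k$. By (3), for $i<2r$ the $\mu_{ji}$-component of $\xi$ is

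$$\mu_{j,i+1}-\mu_{j1}\mu_{ji}=\text{Cov}(\mathbf y_j,\mathbf y_j^{\,i}).\tag{10}$$

Let $\alpha$ attain the minimum in $\Psi_j(v)$, and put $\mathbf u=\mathbf y_j-\alpha$. Then $E\mathbf u^{2r-1}=0$. Write $\Psi_j(v)=E\mathbf u^{2r}=\sigma^{2r}$ with $\sigma\in[0,1]$, and put $h=\sigma^2/(6r)$.

The polynomial $(u+h)^{2r}-(u-h)^{2r}$ has degree less than $2r$. So (10) yields

$$\begin{aligned}\Psi_j(v+\xi)+\Psi_j(v-\xi)&\le\ell_{j,\alpha+h}(v+\xi)+\ell_{j,\alpha-h}(v-\xi)\\&=E\big[(\mathbf u+h)^{2r}+(\mathbf u-h)^{2r}\big]-\text{Cov}\big(\mathbf u,(\mathbf u+h)^{2r}-(\mathbf u-h)^{2r}\big).\end{aligned}$$

(iii) Since $E\mathbf u^{2r-2i}\le\sigma^{2r-2i}$, the expectation is at most

$$2\sum_{i=0}^r\binom{2r}{2i}h^{2i}\sigma^{2r-2i}\le2\sigma^{2r}\cosh(\sigma/3)\le2\sigma^{2r}(1+\sigma^2/12).$$

The polynomial in the covariance is a nonnegative combination of odd powers of $\mathbf u$. Each odd power is increasing, and so has nonnegative covariance with $\mathbf u$. The leading term alone contributes $4rh\sigma^{2r}=\frac23\sigma^{2r+2}$.

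Thus the mean of $\Psi_j$ at $v\pm\xi$ is at most $\Psi_j(v)-\frac14\sigma^{2r+2}$. By concavity, the other terms of $\Psi$ do not increase in mean. The mean of $\Psi$ is therefore at most $\Psi(v)-\frac14(\Psi(v)/d)^{1+1/r}$. We may take $\beta=\Psi_{\min}^{1/r}/(4d^2)$. ∎

The Short Model does not retain the higher moments. In their place it uses the box functions of $s$.

**Lemma 4.4.** *Let $\lambda=\min\{1/10,(\epsilon/(16A))^{1/(1+\gamma)}\}$. The Short Model satisfies the hypotheses of Lemma 4.2 with*

$$\Psi_{\max}=n^{1/4}(d+1)^{1/2},\qquad\Psi_{\min}=(\epsilon/2)^{1/4}\lambda,\qquad\beta=\frac{\lambda^2}{2304\,d^2}.$$

*Proof:* Let $U=s-\|y\|^2\in[0,d]$ and $\Psi=V^{1/4}(U+\lambda^2)^{1/2}$. The bounds $\Psi_{\max}$ and $\Psi_{\min}$ are immediate.

Both $\sqrt V$ and $U+\lambda^2$ are concave, so neither increases in mean under a split. By the Cauchy–Schwarz inequality, it suffices to find a split that multiplies the mean of one of them by at most $1-2\beta$.

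Let $v\in H_{k+1}$ with $V=V(v)>\epsilon/2$, $U=U(v)$ and associated matrix $Y$. By (3), the pair $(z,Y_{zz}+zz^T)$ lies in every closed halfspace containing the compact set $\{(z',z'z'^T):z'\in S\}$, hence in its convex hull. So $z$ and $Y_{zz}$ are the mean and the covariance matrix of some $\mathbf z\in S$.

(i) Suppose that $U\ge\lambda^2$. Some $\mathbf y_j$ has variance at least $U/d$. Splitting along the corresponding column of $Y$ lowers the mean of $U$ by at least

$$U^2/d^2\ge\frac{\lambda^2}{2d^2}(U+\lambda^2),$$

which suffices.

(ii) Suppose that $U<\lambda^2$. Choose a value $(x^*,y^*)$ of $(\mathbf x,\mathbf y)$ with $\|y^*-y\|^2\le U$. Define

$$\boldsymbol\psi=\|\mathbf y-y^*\|^2,\qquad\boldsymbol\phi=\|\mathbf x-x\|^2,$$

and let $N$ be the event $\boldsymbol\psi\le\lambda$. Then $E\boldsymbol\phi=V$, $E\boldsymbol\psi\le2\lambda^2$, and $P(N^c)\le2\lambda\le1/5$.

Let $x_N=E[\mathbf x\mid N]$. By (8),

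$$E[\|\mathbf x-x_N\|^2;N]\le E[\|\mathbf x-x^*\|^2;N]\le A\lambda^{\gamma-1}E\boldsymbol\psi\le\epsilon/8\le V/4.$$

Also $P(N)(x_N-x)=-E[\mathbf x-x;N^c]$, and the squared norm of the right side is at most $P(N^c)V$. Hence $P(N)\|x_N-x\|^2\le V/4$. Adding the two estimates gives $E[\boldsymbol\phi;N]\le V/2$. Consequently

$$\text{Cov}(\boldsymbol\psi,\boldsymbol\phi)\ge\lambda E[\boldsymbol\phi;N^c]-2\lambda^2V\ge\lambda V/4.$$

(iii) Still in the case $U<\lambda^2$, let $g$ be the gradient of the affine function $s-2y^{*T}y+\|y^*\|^2$, which equals $\boldsymbol\psi$ at $\mathbf z$. Since $\sum_j|g_j|W_j\le3d$, the points $v\pm Yg/(3d)$ lie in $H_k$. At these points $\phi_x$ takes the nonnegative values $V(1\pm\theta)$, where

$$\theta=\frac{\text{Cov}(\boldsymbol\psi,\boldsymbol\phi)}{3dV}\ge\frac{\lambda}{12d}.$$

The mean of $\sqrt{V(\cdot)}$ at the two points is therefore at most

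$$\tfrac12\sqrt V\,\big(\sqrt{1+\theta}+\sqrt{1-\theta}\big)\le\sqrt V\,(1-\theta^2/8)\le\sqrt V\,(1-2\beta).\qquad∎$$

**Theorem 4.5.** *Assume (1), $d>n$ and $1<\gamma<d/n$. There is a constant $C$, depending only on $n,d,\gamma$, such that for $0<\epsilon\le1/2$,*

$$k(\epsilon)\le\begin{cases}C\,\epsilon^{-1/\gamma}\ln(1/\epsilon)&\text{in the Moment Model,}\\ C\,\epsilon^{-2/(1+\gamma)}\ln(1/\epsilon)&\text{in the Short Model.}\end{cases}$$

Since the formulations do not depend on $\gamma$, we may let $\gamma$ tend to $d/n$. This gives the exponents $n/d$ and $2n/(n+d)=2n/(n+m-2)$ stated in Section 1.

*Proof of Theorem 4.5:* Insert the constants of Lemmas 4.3 and 4.4 into Lemma 4.2. In both cases the logarithm there is $O(\ln(1/\epsilon))$. ∎

## 5 Lower Bounds.

In this section we fix the test problem

$$C_0=[0,1]^n\times[-1,1],\qquad\mathcal P_F=\{\,w-\|x-a\|^2:\ a\in[0,1]^n\}.\tag{11}$$

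It satisfies (1), and $F(\epsilon)=\{(x,w)\in C_0:w\le\epsilon\}$. Let $S$ be any lift, and let $\{H_k\}$ be generated by the Rank-2-SDP Model from any $S$-formulation of (11). Let $\underline z_j$ and $\overline z_j$ be the minimum and maximum of $z_j$ on $S$.

**Lemma 5.1.** *Let $z^0,z^1\in S$, $0<\tau\le1$ and $0<\delta\le1/2$, and put $c=\tau^2\|x^1-x^0\|^2$. Suppose that $0<c\le\delta/8$ and*

$$|z^1_j-z^0_j|\le\delta\min\{z^i_j-\underline z_j,\ \overline z_j-z^i_j\}\qquad(\forall j,\ i=0,1).\tag{12}$$

*If $\tau<1$, suppose also that $S$ contains the segment from $z^0$ to $z^1$. Then $k(c/11)>(\tau^2\delta)^{-2}$.*

*Proof:* Let $\zeta=\tau^2\delta$ and $z(\lambda)=(1-\lambda)z^0+\lambda z^1$. Define

$$\Gamma(c')=\{(z(\lambda),w):\ 0\le\lambda\le1,\ 0\le w\le c'\lambda(1-\lambda)\},\qquad c_k=c\,(1+\zeta^2)^{-k}.$$

We show by induction that $\Gamma(c_k)\subset H_k$. This suffices, because for $k\le\zeta^{-2}$ it puts a point with $w\ge c/(4e)>c/11$ in $H_k$.

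Every $H_k$ is convex and contains the feasible points $S\times\{-1,0\}$. So we need only treat points $v=(z(\lambda),c'\lambda(1-\lambda))$ with $0<c'\le c$.

(i) The tangent line at $v$ to the upper boundary of $\Gamma(c')$ is the affine map

$$g(\lambda')=\big(z(\lambda'),\ c'[\lambda'(1-\lambda')+(\lambda'-\lambda)^2]\big).$$

Its direction is $u=(z^1-z^0,\ c'(1-2\lambda))$, and its last coordinate lies in $[0,c']$ for $\lambda'\in[0,1]$.

Let $\mathbf v$ equal $g((1-\tau)\lambda)$ with probability $1-\lambda$, and $g((1-\tau)\lambda+\tau)$ with probability $\lambda$. Then $\mathbf v\in T$ and $E\mathbf v=v$. The covariance matrix is $Y=\tau^2\lambda(1-\lambda)uu^T\succeq O$. For every $a$,

$$E\|\mathbf x-a\|^2\ge c\lambda(1-\lambda)\ge E\mathbf w.$$

By (F2), $v\in H_0$ and $(v,Y)$ satisfies (3). In particular, $\Gamma(c_0)\subset H_0$.

(ii) Every box function $b$ satisfies $|\nabla b^Tu|\le\delta\,b(v)$. For the coordinates of $z$, this follows from (12) and $S\times\{0\}\subset H_0$.

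For $w$, apply (F2) to the equal mixture of two points of $S\times\{1/4\}$ whose $x$-blocks are at distance $1$. This shows $\max_{H_0}w\ge1/4$. Also $\min_{H_0}w\le-1$. Hence both box functions of $w$ are at least $1/8$ at $v$, while $|\nabla b^Tu|\le c\le\delta/8$.

(iii) Assume $\Gamma(c_k)\subset H_k$, and let $c'=c_{k+1}$. We verify (4). If $b(v)=0$, its left side vanishes by (ii). Otherwise it equals $b(v)\,\ell(g(\lambda^*))$, where

$$\lambda^*=\lambda+\tau^2\lambda(1-\lambda)\frac{\nabla b^Tu}{b(v)},\qquad|\lambda^*-\lambda|\le\zeta\lambda(1-\lambda).$$

Since $\zeta\le1/2$, we have $\lambda^*\ge\lambda/2$ and $1-\lambda^*\ge(1-\lambda)/2$. Therefore

$$(\lambda^*-\lambda)^2\le\zeta^2\lambda(1-\lambda)/4\le\zeta^2\lambda^*(1-\lambda^*).$$

It follows that $g(\lambda^*)\in\Gamma(c'(1+\zeta^2))=\Gamma(c_k)\subset H_k$. So $\ell(g(\lambda^*))\ge0$, and $v\in H_{k+1}$. ∎

A covering argument of Sard type supplies suitable pairs $z^0,z^1$.

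**Lemma 5.2.** *Let $S$ have at most $d\ge1$ rough variables, and put $\gamma=\max\{1,d/n\}$. Let $S'\subset S$ be a compact set whose projection on the $x$-space has positive measure. Then there are $\theta>0$ and arbitrarily close pairs $z\ne z'$ in $S'$ with $\|x-x'\|\ge\theta\|z-z'\|^\gamma$.*

*Proof:* Suppose not. Then for every $\theta>0$ there is $\rho(\theta)\in(0,1]$ such that

$$\|x-x'\|\le\theta\|z-z'\|^\gamma\quad\text{whenever }z,z'\in S'\text{ and }\|z-z'\|\le\rho(\theta).$$

Choose a compact $S''\subset S'$ of diameter at most $\rho(1/(2L))$ whose projection still has positive measure. On $S''$, (2) gives $\|z-z'\|\le\frac12\|z-z'\|+L\|y-y'\|$. Hence $\|z-z'\|\le2L\|y-y'\|$.

Fix $\theta$, and take $\rho\in(0,1]$ with $2L\rho\le\rho(\theta)$. Cover the range of $y$ by $C\rho^{-d}$ sets of diameter at most $\rho$, where $C$ depends only on $S$. The points of $S''$ over any one of these sets have $x$-blocks within a cube of side $\theta(2L\rho)^\gamma$. So the projection of $S''$ has measure at most

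$$C\rho^{-d}\theta^n(2L\rho)^{n\gamma}\le C(2L)^{n\gamma}\theta^n.$$

Letting $\theta\to0$ gives a contradiction. ∎

**Theorem 5.3.** *For every lift $S$ there is $c_S>0$ such that, for every $S$-formulation of (11) and either Rank-2 Model, the following hold.*

*(a) If $m=0$, then $k(\epsilon)\ge c_S\,\epsilon^{-2}$ for all small $\epsilon$.*

*(b) If $S$ has no rough variables, or is semialgebraic, then $k(\epsilon)\ge c_S\,\epsilon^{-1}$ for all small $\epsilon$.*

*(c) If $S$ has at most $d\ge1$ rough variables, then $k(\epsilon)\ge c_S\,\epsilon^{-\min\{1,n/d\}}$ along a sequence $\epsilon\to0$.*

With Theorems 3.2 and 4.5, this shows that the best exponent among lifts with at most $d\ge1$ rough variables is exactly $\min\{1,n/d\}$. Here the exponent is $\limsup_{\epsilon\to0}\ln k(\epsilon)/\ln(1/\epsilon)$, in the worst case over problems satisfying (1). Every lift has at most $m$ rough variables, so (c) also gives the last row of the table. In particular, for $1\le m\le n$ no lift has a better exponent than $t=\|x\|^2$ alone.

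*Proof of Theorem 5.3:* (a) Here $S=[0,1]^n$. Apply Lemma 5.1 with $z^0=(1/2,\ldots,1/2)$, $z^1=z^0+e_1/8$, $\delta=1/2$ and $\tau^2=704\,\epsilon\le1$. Then $c=11\epsilon$, and $k(\epsilon)>4/(704\,\epsilon)^2$.

We next prepare for (b) and (c). In the semialgebraic case of (b), definable choice and $C^1$ cell decomposition [6, Chapters 6 and 7] give a $C^1$ map on a closed ball in $[0,1]^n$ whose graph lies in $S$. Let $S^\circ$ be this graph. In the other cases let $S^\circ=S$.

The set $S^\circ$ is a countable union of compact sets $S'$ of the following kind: for some integer $J\ge1$, each $z_j$ is either constant on $S'$ or at distance at least $1/J$ from both $\underline z_j$ and $\overline z_j$. Fix such an $S'$ whose projection $X$ on the $x$-space has positive measure.

Let $z^0,z^1\in S'$, with $x^0\ne x^1$ and $\|z^0-z^1\|\le1/(8J)$. Lemma 5.1 applies with $\tau=1$ and $\delta=J\|z^0-z^1\|$, and gives

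$$k\big(\|x^0-x^1\|^2/11\big)>\big(J\|z^0-z^1\|\big)^{-2}.\tag{13}$$

(b) By Steinhaus's theorem, $X-X$ contains a neighborhood of the origin. So for every small $\epsilon$ there is a pair in $S'$ with $\|x^0-x^1\|^2=11\epsilon$. On $S^\circ$, $z$ is a Lipschitz function of $x$. Hence $\|z^0-z^1\|^2=O(\epsilon)$, and (13) gives the result.

(c) Take the pairs of Lemma 5.2, and put $\epsilon=\|x^0-x^1\|^2/11$. These values tend to zero, and (13) gives $k(\epsilon)>J^{-2}(\theta^2/(11\epsilon))^{1/\gamma}$. ∎

## 6 Concluding Discussions.

(A) The infinite objects above serve to treat all accuracies at once. For a prescribed $\epsilon$, finite versions suffice.

In (11), keep only the points $a$ of a finite $\sqrt{\epsilon/2}$-net of $[0,1]^n$. Then $F(\epsilon/2)\subset\{w\le\epsilon\}$, and the proof of Lemma 5.1 still yields $\Gamma(c_k)\subset H_k$. So the lower bounds hold, with accuracy $\epsilon/2$, for problems with finitely many constraints that depend on $\epsilon$.

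In the Moment Model, truncate the series for $y_j$ after $I$ terms, where $I$ is the least integer with $4n\,2^{-2Id/n}\le\epsilon/2$, and add $t-\|x\|^2$ to $\mathcal R$. The formulation remains standard. The right side of (8) increases by $\epsilon/2$, and that of (9) by $\epsilon/4$, which changes only the constants in Theorem 4.5. Each $y_j$ then takes $O(\epsilon^{-n/(2d)})$ values, and the lift is semialgebraic. This is consistent with Theorem 5.3(b), because the lift now depends on $\epsilon$.

(B) Our lower bounds concern the Rank-2 Models of [9], in which one factor of each product is a box function of $H_0$. They also concern lifts that encode $x$ but not $w$. We make no claim for products of two arbitrary valid inequalities, or for auxiliary variables such as $wy_j$.

When the total number $m>n$ of auxiliary variables is limited, we have determined the best exponent only within a factor of two. The Moment Model shows that the factor disappears if powers of the rough variables are not counted. We do not know whether it is necessary when they are.
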